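# The Exact Price of Truthfulness in Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** A selfish agent in distributed aggregative optimization can lower its own cost by misreporting its private data. The existing fully distributed, payment-free algorithm bounds this gain by a constant that cannot be made small, and its error bound does not vanish. We determine the best possible tradeoff between the two. Let $\eta$ bound the gain from misreporting, let $\Delta$ be the global optimality gap per agent, and let $\Lambda$ bound the total cost that one agent's decision can impose on the network. For a fixed aggregate dimension and a growing number $m$ of agents, the optimal tradeoff is $\sqrt\eta+\sqrt\Delta=\sqrt\Lambda$ for both convex and nonconvex objectives, under a condition on the Lipschitz constants. We also give the exact curve without this condition, and a corresponding law for strongly convex objectives. A fully distributed, jointly differentially private algorithm attains these curves up to $\mathcal O(\sqrt{\ln m/m})$, and no algorithm, centralized or not, improves on them asymptotically. For strongly convex objectives, we further give a first-order algorithm that converges to the exact optimum with the asymptotically smallest possible $\eta$.

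**Index Terms—** Distributed aggregative optimization, joint differential privacy, lower bounds, truthfulness.

## I. Introduction

In many networks, such as a fleet of electric vehicles (EVs) sharing a power grid, each agent is affected by the others only through an average of their decisions [2], [3]. Coordinating $m$ such agents leads to the aggregative optimization problem

$$\min_{x\in\mathcal X}F(x)=\sum_{i=1}^m f_i(x^i,\phi(x)),\qquad \phi(x)=\frac1m\sum_{i=1}^m g_i(x^i)\in\mathbb R^d,\tag{1}$$

where $\mathcal X=\prod_i\mathcal X_i$. Only agent $i$ knows $(f_i,g_i,\mathcal X_i)$, so it may run the algorithm on false data whenever this lowers its own cost.

Payments can discourage such behavior [4], and recent work combines them with distributed learning and optimization [5], [6]. Another tool is joint differential privacy (JDP) [7]. It has been used with a central coordinator for EV charging [8], multi-agent optimization [9], and, together with prices, separable convex programs [10].

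Chen, Egerstedt, and Wang [1] gave the first truthfulness guarantee for (1) that needs neither payments nor a coordinator. Their Theorem 2 bounds the gain from misreporting by

$$\eta=(L_{f,1}+L_{f,2}L_g)D_{\mathcal X}+2\epsilon D_f.\tag{2}$$

Here the $L$'s are Lipschitz constants, $D_{\mathcal X}$ is the diameter of $\mathcal X$, $D_f$ bounds the local costs, and $\epsilon$ is the privacy budget. Their Theorem 3 bounds the optimization error by $\mathcal O(c+\eta^{-2})$, with a constant $c>0$ that does not decrease over iterations. These results leave open whether the first term of (2) can be removed and how much error truthfulness really requires. The follow-up [5] obtains exact convergence, but it uses payments and treats distributed stochastic gradient descent.

The closest payment-free result outside this line is that of Cummings, Kearns, Roth, and Wu [11]. For aggregative games with finitely many actions, their centralized mediator is $\tilde{\mathcal O}(m^{-1/3})$-truthful and nearly minimizes a linear objective among approximate equilibria. Its benchmark is an equilibrium, rather than the optimum of (1). Tradeoffs between incentives and efficiency have also been studied for approximate equilibria of congestion games [12] and for ordinal mechanisms [13]. To our knowledge, the optimal tradeoff for (1) has not been determined before.

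In this paper, we replace Theorems 2 and 3 of [1] by matching upper and lower bounds. The main contributions are as follows:

- We give a fully distributed, $\epsilon$-JDP algorithm that reaches every fixed level $\eta>0$ in a large network (Theorem 2). The first term of (2) is thus removed.
- We bound its gap to the *global* optimum under strongly convex, convex, and nonconvex objectives (Theorem 1). The gap per agent already vanishes at a level below the smallest value of (2).
- We prove that the resulting tradeoff is asymptotically optimal among all payment-free algorithms, including its constant factor (Theorem 3).
- The above algorithm has a cost exponential in $d$, as does that of [11]. For strongly convex objectives, we therefore add a first-order algorithm with $d$-dimensional messages. It attains the zero-error end of the optimal curve, and it attains the entire curve under a monotonicity condition (Theorem 4).

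Sec. II formulates the problem and Sec. III presents the algorithm. Sec. IV analyzes its accuracy. Sec. V establishes truthfulness and the optimal tradeoff, and Sec. VI concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. The set $\mathcal B_r$ is the Euclidean ball of radius $r$ about the origin of $\mathbb R^d$, $e_1$ is the first unit vector, and $\boldsymbol P_{\mathcal X}$ is the Euclidean projection. The partial gradients of $f_i$ are $\nabla_1f_i$ and $\nabla_2f_i$, and $\nabla g_i$ is the transposed Jacobian of $g_i$. We let $x^*$ be a global minimizer of (1) and $F^*=F(x^*)$.

## II. Preliminaries and Problem Statement

### A. Distributed aggregative optimization

We adopt the setting of [1] with $m\ge2$, and give names to the bounds that follow from compactness.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact, and convex, with diameter at most $D$. The functions $f_i$ and $g_i$ are continuously differentiable and satisfy, on $\mathcal X_i\times\mathbb R^d$:

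(i) $\|\nabla_1f_i\|\le L_{f,1}$, $\|\nabla_2f_i\|\le L_{f,2}$, and $\nabla f_i$ is $\bar L_f$-Lipschitz in each argument;

(ii) $\|g_i\|\le R$, $\|\nabla g_i\|\le L_g$, and $\nabla g_i$ is $\bar L_g$-Lipschitz.

These constants are positive and public. Enlarging $R$ if necessary, we take $R\ge L_gD/2$.

**Assumption 2.** The communication graph is undirected and connected. Its weight matrix $W$ has $w_{ij}>0$ for neighbors and $w_{ij}=0$ for all other $j\ne i$. It satisfies $W\boldsymbol 1=W^\top\boldsymbol 1=\boldsymbol 0$ and has eigenvalues $-1<\delta_m\le\dots\le\delta_2<\delta_1=0$.

To *mix* local vectors $a^1,\dots,a^m$ for $K$ rounds means to repeat $a^i\leftarrow a^i+\sum_jw_{ij}(a^j-a^i)$ $K$ times. Let $K(\omega)$ be the least $K\ge 1$ such that

$$\textstyle\sum_{j}\big|[(I+W)^K]_{kj}-\frac1m\big|\le\omega\quad\text{for all }k\in[m].\tag{3}$$

It is finite by Assumption 2, and at most $\lceil|\delta_2|^{-1}\ln(\sqrt m/\omega)\rceil$ for symmetric $W$. Agents know $m$ and the required numbers of rounds.

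Throughout, we abbreviate

$$L=L_{f,2},\quad G=LL_g,\quad\Lambda=GD,\quad\Lambda_\mu=\frac{G^2}{2\mu},\quad c_0=G+\bar L_fR(1+L_g),$$

where $\mu$ is the strong convexity modulus of $F$, when there is one. We also set $u_i(\psi)=\min_{\xi\in\mathcal X_i}f_i(\xi,\psi)$, which is $L$-Lipschitz. The $i$th block of $\nabla F$ is

$$\nabla_{x^i}F(x)=\nabla_1f_i(x^i,\phi(x))+\nabla g_i(x^i)y(x),\qquad y(x)=\tfrac1m\textstyle\sum_j\nabla_2f_j(x^j,\phi(x)).\tag{4}$$

### B. A peak-charging example

Suppose that EV $i$ draws $x^i\in[0,D]$ in the peak hour and has cost $-rx^i/D+\frac Gm\sum_jx^j$, with $0<r<\Lambda$. The optimum is that nobody charges. However, an owner who claims an urgent need, that is, $\mathcal X_i=\{D\}$, gains $r$ and bears only $\Lambda/m$ of the resulting damage.

Allowing each owner to charge with probability $p$ lowers this gain to about $(1-p)r$ and creates a gap of $p(\Lambda-r)$ per agent. Eliminating $p$ and taking the worst admissible $r$ suggests the curve

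$$H(\eta)=\sup_{0<r\le\min\{\Lambda,\,L_{f,1}D\}}\Big[1-\frac\eta r\Big]_+(\Lambda-r).\tag{5}$$

Since $(1-\eta/r)(\Lambda-r)=\Lambda+\eta-r-\eta\Lambda/r$, we have

$$H(\eta)\le\big[\sqrt\Lambda-\sqrt\eta\,\big]_+^2,\quad\text{with equality if }L_{f,1}\ge G.$$

We will show that no problem satisfying Assumption 1 is asymptotically harder than this example. For strongly convex objectives, the relevant curve is $H_\mu(\eta)=[\sqrt{\Lambda_\mu}-\sqrt\eta]_+^2$.

### C. Truthfulness and joint differential privacy

An algorithm maps a reported problem to a random point of the reported constraint set. Two problems $\mathcal P$ and $\mathcal P'$ satisfying Assumption 1 are *$i$-adjacent* if they differ only in $(f_i,g_i,\mathcal X_i)$. Let $x$ and $x'$ denote the corresponding outputs.

**Definition 1** (Truthfulness [1] and accuracy). An algorithm is *$\eta$-truthful* on a class of problems if, for every $\mathcal P$ in the class, every $i$, and every $i$-adjacent $\mathcal P'$,

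$$\mathbb E[f_i(x^i,\phi(x))]\le\mathbb E[f_i(x'^i,\phi(x'))]+\eta.$$

Both sides use the true functions, and a decision outside the true $\mathcal X_i$ has infinite cost. The algorithm is *$\Delta$-accurate* on the class if $\mathbb E[F(x)-F^*]\le m\Delta$ for every $\mathcal P$ in it.

**Definition 2** (JDP [7]). An algorithm is *$\epsilon$-JDP* if $\mathbb P[x^{-i}\in\mathcal O]\le e^\epsilon\,\mathbb P[x'^{-i}\in\mathcal O]$ for all $i$, all $i$-adjacent problems, and all measurable $\mathcal O$. Here $x^{-i}$ collects the outputs of the agents other than $i$.

**Remark 1.** Between any two points of $\mathcal X$, the cost of agent $i$ changes by at most $(L_{f,1}+G)D$, and $D$ can be taken no larger than $D_{\mathcal X}$. Hence every algorithm with feasible outputs, including ours, meets level (2) for every $m$. The question is what can be achieved below that level.

## III. Truthful Distributed Algorithm Design

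The agents agree on a signal $s=(\psi,\lambda)\in\mathcal S=\mathcal B_R\times\mathcal B_L$, which consists of a forecast of the aggregate and a virtual price. The price guides decisions but is never paid. We use the norm $|s|=\max\{\|\psi\|/R,\|\lambda\|/L\}$ and the local Lagrangian

$$\mathcal L_i(\xi;s)=f_i(\xi,\psi)+\lambda^\top(g_i(\xi)-\psi).$$

Computing all decisions from one private public signal is the billboard technique of [15]. Searching a grid for a self-consistent aggregate follows [11]. The new ingredients are the local rules below and the choice of the price.

**Rounding.** Let $\kappa=1/(m\sqrt d)$ and let $U$ be uniform on $[0,1)^d$. For $a\in\mathcal B_1$, put $\rho(a)=\boldsymbol P_{\mathcal B_1}(\kappa\lfloor a/\kappa+U\rfloor)$. Then $\|\rho(a)-a\|\le1/m$. With a common $U$, we also have $\mathbb P[\rho(a)\ne\rho(a')]\le\|a-a'\|_1/\kappa\le dm\|a-a'\|$.

An agent rounds $s$ to $\tilde s=(\tilde\psi,\tilde\lambda)=(R\rho(\psi/R),L\rho(\lambda/L))\in\mathcal S$, so that

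$$|\tilde s-s|\le1/m,\qquad\mathbb P[\tilde s\ne\tilde s']\le2dm|s-s'|.\tag{6}$$

**Local rules.** Given $\tilde s$, agent $i$ computes a selfish decision $b^i\in\arg\min_{\mathcal X_i}f_i(\cdot,\tilde\psi)$. It then produces a decision $x^i$ and a *feedback* in $\mathcal S$ by one of two rules. Ties are broken in a fixed way.

*Rule I* (convex or nonconvex $F$; parameter $\eta_0\ge0$). Take $z^i\in\arg\min_{\mathcal X_i}\mathcal L_i(\cdot;\tilde s)$ and set $r=f_i(z^i,\tilde\psi)-f_i(b^i,\tilde\psi)$. Choose $x^i=z^i$ with probability $\min\{1,\eta_0/r\}$, read as $1$ if $r=0$, and $x^i=b^i$ otherwise. The feedback is $(g_i(x^i),p(\tilde\psi))$, where

$$p(\psi)=L\frac{\psi-\psi_0}{\|\psi-\psi_0\|},\qquad p(\psi_0)=0,$$

and $\psi_0$ is an anchor selected beforehand.

*Rule II* (strongly convex $F$; parameter $\theta\in[0,1]$). Take

$$x^i\in\arg\min_{\xi\in\mathcal X_i}\big\{\mathcal L_i(\xi;\tilde s)+(1-\theta)G\|\xi-b^i\|\big\}.$$

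The feedback is $(g_i(x^i),\nabla_2f_i(x^i,\tilde\psi))$.

Under either rule, $h_i(s)\in\mathcal S$ denotes the expected feedback at $s$, including the rounding. It is a finite sum that agent $i$ can evaluate alone.

**Lemma 1.** *Fix $\tilde s\in\mathcal S$. Under Rule I,*

$$\mathbb E f_i(x^i,\tilde\psi)\le u_i(\tilde\psi)+\eta_0,\qquad\mathbb E\mathcal L_i(x^i;\tilde s)\le\min_{\mathcal X_i}\mathcal L_i(\cdot;\tilde s)+H(\eta_0).\tag{7}$$

*Under Rule II, for all $\xi\in\mathcal X_i$,*

$$\begin{aligned}\langle\nabla\mathcal L_i(x^i;\tilde s),\xi-x^i\rangle&\ge-(1-\theta)G\|\xi-x^i\|,\\ \langle\nabla\mathcal L_i(x^i;\tilde s),b^i-x^i\rangle&\ge(1-\theta)G\|b^i-x^i\|.\end{aligned}\tag{8}$$

*Proof.* See Appendix A. ∎

**Distributed selection.** Let $K=K(1/(2m))$ and $A=(I+W)^K$. By (3), every entry of $A$ lies in $[\frac1{2m},\frac3{2m}]$. In particular, the graph has diameter at most $K$.

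Suppose that each agent $k$ holds scores $S^k(z)$ on a finite set $Z$. In $\mathrm{Select}(Z,S,\beta)$, agent $k$ draws independent standard exponential variables $E_{k,z}$. It keeps the smallest of its keys $E_{k,z}e^{\beta S^k(z)}$, together with the label $z$. For $K$ rounds, each agent then adopts the smallest key in its neighborhood. This implements the exponential mechanism [14] by propagating a minimum of exponential variables, a device also used in [16].

**Lemma 2.** *Almost surely, all agents obtain the same label $z^\circ$. Moreover:*

*(i) changing every score by at most $\sigma$ changes the probability of each label by a factor of at most $e^{2\beta\sigma}$;*

*(ii) if $|S^k(z)-S(z)|\le\gamma$ for all $k$ and $z$, then $\mathbb E S(z^\circ)\le\min_ZS+2\gamma+\beta^{-1}\ln|Z|$.*

*Proof.* See Appendix B. ∎

Fix a public $R/(5dm^2)$-net $Z_1\subset\mathcal B_R$ with $|Z_1|\le(1+10dm^2)^d\le(4dm)^{2d}$. Put $Z_2=(L/R)Z_1$ and $Z=Z_1\times Z_2$.

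---

**Algorithm 1** Truthful distributed aggregative optimization (agent $i$)

**Input:** $\epsilon\in(0,1]$, and either Rule I with $\eta_0$ or Rule II with $\theta$.

1. (Rule I only.) Compute $q_i(s)=\min_{\mathcal X_i}\mathcal L_i(\cdot;s)-u_i(0)$ for all $s\in Z$. Mix this table for $K$ rounds to obtain $\hat q_i$.
2. (Rule I only.) Set $\psi_0=\mathrm{Select}(Z_1,S,\frac{\epsilon m}{36LR})$, with $S^i(\psi)=\max_{\lambda\in Z_2}\hat q_i(\psi,\lambda)$.
3. Compute $h_i(s)$ for all $s\in Z$. Mix this table for $K$ rounds to obtain $\hat h_i$.
4. Set $s^\circ=(\psi^\circ,\lambda^\circ)=\mathrm{Select}(Z,S,\frac{\epsilon m}{12})$, with $S^i(s)=|s-\hat h_i(s)|$.
5. Using fresh local randomness, round $s^\circ$ to $\tilde s^i$, apply the rule, and output $x^i$.

---

Lines 1–2 estimate the aggregate of a global optimum. Lines 3–4 find a signal that nearly reproduces itself. In Rule I, the price points away from the anchor with the largest admissible magnitude. This offsets the possible extra cost of settling at an aggregate other than the optimal one, and it is why convexity is not needed.

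**Remark 2.** Algorithm 1 stops after at most $4K$ rounds, which is $\mathcal O(\ln m/|\delta_2|)$ for symmetric $W$. Its output is then frozen, so the guarantees below hold at every later horizon, including the infinite one. Its messages are tables with at most $(4dm)^{4d}$ entries, and each agent must globally minimize functions over its own set $\mathcal X_i$. It is therefore intended for small $d$.

## IV. Optimization Accuracy Analysis

Define

$$\tau=\frac{d\ln(4dm)}{\epsilon m},\qquad\text{so that}\quad\frac1m\le\tau\quad\text{and}\quad\frac2{\sqrt m}\le\epsilon+\tau.\tag{9}$$

Let $\bar h=\frac1m\sum_jh_j$ and $\varrho(s)=|s-\bar h(s)|$. Both are always formed from the true data and the selected anchor. The first lemma shows that the forecast is accurate even when one agent lies.

**Lemma 3.** *Under Assumptions 1 and 2, a truthful run satisfies*

$$\mathbb E\varrho(s^\circ)\le50\tau,\qquad\mathbb E\|\phi(x)-\psi^\circ\|\le R(50\tau+m^{-1/2}).\tag{10}$$

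*If one agent $i$ misreports and then implements any point of $\mathcal X_i$, the resulting profile $x'$ and the forecast $\psi'^\circ$ of that run satisfy*

$$\mathbb E\|\phi(x')-\psi'^\circ\|\le R(58\tau+m^{-1/2}).\tag{11}$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold and let $F$ be $\mu$-strongly convex.*

*(i) For all $x\in\mathcal X$ and $\xi\in\mathcal X_i$, with $t=\|\xi-x^i\|$,*

$$f_i(x^i,\phi(x))-f_i(\xi,\phi(x))\le Gt-\langle\nabla_{x^i}F(x),\xi-x^i\rangle-\tfrac\mu2t^2.\tag{12}$$

*(ii) In a truthful run with Rule II, there is a random $\omega\ge0$ with $\mathbb E\omega\le51\tau+2m^{-1/2}$ such that, for all $j$,*

$$\|\phi(x)-\tilde\psi^j\|\le R\omega,\qquad\|\nabla_{x^j}F(x)-\nabla\mathcal L_j(x^j;\tilde s^j)\|\le c_0\omega.\tag{13}$$

*Proof.* See Appendix D. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the following results hold for Algorithm 1.*

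*(i) If $F$ is $\mu$-strongly convex and Rule II is used, then*

$$\tfrac1m\mathbb E[F(x)-F^*]\le(1-\theta)^2\Lambda_\mu+c_0D(51\tau+2m^{-1/2}).$$

*(ii) If Rule I is used, then for every $F$, convex or not,*

$$\tfrac1m\mathbb E[F(x)-F^*]\le H(\eta_0)+300LR\tau+\frac{\bar L_fR^2}{2m}.$$

*Proof.* See Appendix E. ∎

**Remark 3.** In case (i), $\frac\mu2\|x-x^*\|^2\le F(x)-F^*$ gives a bound on the distance used in [1]. In case (ii), the benchmark is the global minimum, whereas the nonconvex bound in [1] concerns gradient norms. For $\eta_0=\Lambda$, the gap of the *whole network* is $\mathcal O(d\ln(dm)/\epsilon)$.

## V. Truthfulness Analysis

### A. Truthfulness guarantee

**Lemma 5.** *Under Assumptions 1 and 2, the distributions of $s^\circ$ under adjacent problems are within a factor $e^\epsilon$ of each other, and Algorithm 1 is $\epsilon$-JDP.*

*Proof.* See Appendix F. ∎

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 is $\eta$-truthful with*

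*(i) $\eta=\theta^2\Lambda_\mu+(c_0D+LR)(4\epsilon+112\tau)$, if $F$ is $\mu$-strongly convex and Rule II is used;*

*(ii) $\eta=\eta_0+LR(3\epsilon+111\tau)$, for every $F$, if Rule I is used.*

*Both bounds remain valid if the misreporting agent discards its output and implements any point of $\mathcal X_i$.*

*Proof.* We compare the two costs in Definition 1 with $\mathbb Eu_i(\psi^\circ)$, computed in the truthful run.

By Lemma 5, the laws of $\psi^\circ$ and $\psi'^\circ$ have total variation distance at most $1-e^{-\epsilon}\le\epsilon$. The function $u_i$ varies by at most $2LR$ on $\mathcal B_R$. Moreover, $f_i(x'^i,\phi(x'))\ge u_i(\psi'^\circ)-L\|\phi(x')-\psi'^\circ\|$ for every choice of $x'^i\in\mathcal X_i$. Hence (11) gives

$$\mathbb Ef_i(x'^i,\phi(x'))\ge\mathbb Eu_i(\psi^\circ)-LR(2\epsilon+58\tau+m^{-1/2}).\tag{14}$$

(i) Apply (12) with $\xi=b^i$, and then use (13) and the second inequality of (8). With $t=\|b^i-x^i\|\le D$, we obtain

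$$f_i(x^i,\phi(x))-f_i(b^i,\phi(x))\le\theta Gt-\tfrac\mu2t^2+c_0\omega t\le\theta^2\Lambda_\mu+c_0D\omega.$$

By (13) and (6), $f_i(b^i,\phi(x))\le u_i(\psi^\circ)+LR(\omega+1/m)$. Taking expectations and subtracting (14), we find that the gain is at most

$$\theta^2\Lambda_\mu+(c_0D+LR)(2\epsilon+110\tau+3m^{-1/2}).$$

(ii) By (7), (6), and (10),

$$\begin{aligned}\mathbb Ef_i(x^i,\phi(x))&\le\mathbb Eu_i(\tilde\psi^i)+\eta_0+L\,\mathbb E\|\phi(x)-\tilde\psi^i\|\\&\le\mathbb Eu_i(\psi^\circ)+\eta_0+LR(52\tau+m^{-1/2}).\end{aligned}$$

Subtracting (14) bounds the gain by $\eta_0+LR(2\epsilon+110\tau+2m^{-1/2})$.

In both cases, (9) completes the proof. ∎

Unlike (2), these levels contain no irreducible constant. The first term is a design parameter. The remainder is $\mathcal O(\sqrt{d\ln(dm)/m})$ for the choice $\epsilon=\sqrt{d\ln(4dm)/m}$, for which $\tau=\epsilon$.

**Remark 4.** Theorem 2 concerns false inputs, which are the subject of Definition 1, and deviations in the final decision. It does not cover tampering with relayed messages or selection keys. Likewise, Lemma 5 concerns outputs. In contrast to [1], the exchanged messages are not themselves masked by noise.

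### B. Optimal tradeoff between truthfulness and accuracy

Fix $d$ and the constants in Assumption 1. For a class of $m$-agent problems, let $\Delta_m^*(\eta)$ be the infimum of all $\Delta$ for which some payment-free algorithm is $\eta$-truthful and $\Delta$-accurate on the class. The algorithm may be centralized and need not be private or efficient.

**Theorem 3.** *Let $\eta\ge0$.*

*(i) For the class with $\mu$-strongly convex $F$, if $\mu\le\bar L_f$ and $G\le\min\{L_{f,1},\mu D\}$, then*

$$\Delta_m^*(\eta)\ge(1-m^{-1/2})\,H_\mu(\eta+2\Lambda_\mu m^{-1/2}).$$

*(ii) For the class with convex $F$, and also for the class of all problems satisfying Assumption 1,*

$$\Delta_m^*(\eta)\ge(1-m^{-1/2})\,H(\eta+\Lambda m^{-1/2}).$$

*(iii) For every fixed $\eta>0$, as $m\to\infty$,*

$$\Delta_m^*(\eta)=\begin{cases}H_\mu(\eta)+\mathcal O(\sqrt{\ln m/m})&\text{in case (i)},\\ H(\eta)+\mathcal O(\sqrt{\ln m/m})&\text{in case (ii)}.\end{cases}$$

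*Algorithm 1 attains these values on every network satisfying Assumption 2.*

*Proof.* See Appendix G. ∎

For $L_{f,1}\ge G$, the limiting tradeoff is thus

$$\sqrt\eta+\sqrt\Delta=\sqrt{L_{f,2}L_gD}$$

for convex and nonconvex objectives. In case (i), it is

$$\sqrt\eta+\sqrt\Delta=L_{f,2}L_g/\sqrt{2\mu}.$$

Three consequences follow. First, the error per agent can vanish at level $\Lambda$, while (2) is at least $\Lambda+L_{f,1}D$. Second, the optimal error stays bounded as $\eta\to0$, in contrast to the $\eta^{-2}$ term in [1]. Third, decentralization and nonconvexity do not affect the limiting curve.

**Remark 5.** The lower bound must account for algorithms that punish a suspicious report by moving the aggregate. A telescoping argument shows that such punishments average out over a chain of problems. That a typical agent has little influence in a large mechanism is a known principle [17], [18]. Here it yields the exact curve.

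### C. A first-order algorithm for strongly convex objectives

Let $\Gamma(x)=\mathrm{col}(\nabla_1f_i(x^i,\phi(x)))_{i\in[m]}$. The next algorithm is the distributed gradient method of [2] with two changes. Tracking is replaced by repeated mixing, and the coupling term is weighted by $\theta$. This weighting parallels the interpolation between equilibrium and social optimum studied for mean field games in [19]. Set

$$M=\max\{\mu,\ \bar L_f(1+L_g)^2+L\bar L_g\},\quad\alpha=\frac\mu{M^2},\quad q=1-\frac{\mu^2}{4M^2},\quad C=D+\frac{2c_0}\mu.$$

---

**Algorithm 2** First-order truthful algorithm (agent $i$)

**Input:** $\theta\in[0,1]$ and $x_0^i\in\mathcal X_i$. For $t=0,1,\dots$:

1. Mix $g_i(x_t^i)$ for $K(q^t/m)$ rounds to obtain $\psi_t^i$.
2. Mix $\nabla_2f_i(x_t^i,\psi_t^i)$ for $K(q^t/m)$ rounds to obtain $y_t^i$.
3. Set $x_{t+1}^i=\boldsymbol P_{\mathcal X_i}\big(x_t^i-\alpha[\nabla_1f_i(x_t^i,\psi_t^i)+\theta\nabla g_i(x_t^i)y_t^i]\big)$.

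---

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $F$ be $\mu$-strongly convex. If $\theta<1$, assume also that every $f_i(\cdot,\psi)$ is $\mu$-strongly convex and that $\Gamma$ is $\mu$-strongly monotone. Then, for every $T$, the output $x_T$ of Algorithm 2 is $\Delta$-accurate and $\eta$-truthful with*

$$\begin{aligned}\Delta&=(1-\theta)^2\Lambda_\mu+(L_{f,1}+G)Cq^T,\\ \eta&=\theta^2\Lambda_\mu+\frac{4Gc_0/\mu+2LR}m+(\sqrt mL_{f,1}+2G)Cq^T.\end{aligned}$$

*For $\theta=1$, we also have $\|x_T-x^*\|\le\sqrt m\,Cq^T$.*

*Proof.* See Appendix H. ∎

In [1], exact convergence and truthfulness require incompatible stepsizes. For strongly convex $F$, Theorem 4 with $\theta=1$ provides both under the same assumptions, although without JDP. The problems used to prove Theorem 3(i) satisfy the extra conditions for $\theta<1$. In that parameter range, Algorithm 2 is therefore asymptotically optimal on its class for every $\theta$.

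**Remark 6.** For convex $F$, add $\frac\mu2\|x^i-x_0^i\|^2$ to each $f_i$, with $\mu=m^{-1/2}$, and take $\theta=1$. The added term lies in $[0,\mu D^2/2]$. In Appendix H, the term $\Lambda_\mu$ arises as a bound on $Gt-\mu t^2/2$ with $t\le D$, so it can be replaced by $\Lambda$. After $\mathcal O(m\ln m)$ iterations, we obtain $\eta=\Lambda+\mathcal O(m^{-1/2})$ and $\Delta=\mathcal O(m^{-1/2})$.

## VI. Conclusions

We have determined the optimal worst-case tradeoff between truthfulness and accuracy in payment-free aggregative optimization with many agents, and have shown that a fully distributed, jointly private algorithm attains it. For convex and nonconvex objectives, the characterization holds for all values of the constants in Assumption 1. For strongly convex objectives, the upper bound is general and the matching lower bound holds in the range stated in Theorem 3(i). It remains open whether the entire curve can be reached at a cost polynomial in $d$ without monotonicity, and whether it can be reached when agents tamper with messages.

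## Appendix

### A. Proof of Lemma 1

Under Rule I, $0\le r\le L_{f,1}D$ and

$$0\le\mathcal L_i(b^i;\tilde s)-\mathcal L_i(z^i;\tilde s)=-r+\tilde\lambda^\top(g_i(b^i)-g_i(z^i))\le\Lambda-r.$$

In particular, $r\le\Lambda$. If $r=0$, then $x^i=z^i$ and (7) is immediate. Otherwise, the expected excess of $f_i$ over its minimum is $\min\{r,\eta_0\}$. The expected excess of $\mathcal L_i$ is at most $[1-\eta_0/r]_+(\Lambda-r)\le H(\eta_0)$.

Under Rule II, the one-sided derivative of the minimized function at $x^i$ in any feasible direction is nonnegative. The derivative of $\|\cdot-b^i\|$ in the direction $\xi-x^i$ is at most $\|\xi-x^i\|$, and it equals $-\|b^i-x^i\|$ for $\xi=b^i$. This gives (8). ∎

### B. Proof of Lemma 2

The keys are independent exponential variables with rates $e^{-\beta S^k(z)}$. The smallest key is almost surely unique and reaches all agents within $K$ rounds. It belongs to $(k,z)$ with probability

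$$\pi(k,z)=\frac{e^{-\beta S^k(z)}}N,\qquad N=\sum_{k,z}e^{-\beta S^k(z)}.$$

The numerator and the denominator each change by a factor of at most $e^{\beta\sigma}$, which proves (i).

For (ii), the entropy of $\pi$ equals $\beta\,\mathbb E_\pi S^k(z)+\ln N$ and is at most $\ln(m|Z|)$. Also, $N\ge me^{-\beta(\min S+\gamma)}$. Thus $\mathbb E_\pi S^k(z)\le\min S+\gamma+\beta^{-1}\ln|Z|$. Replacing $S^k$ by $S$ costs another $\gamma$. ∎

### C. Proof of Lemma 3

Under Rule I, we condition on an arbitrary value of $\psi_0$. Each $h_j(s)$ is the expectation of a function of $\tilde s$ with values in $\mathcal S$, which has diameter $2$. By (6), $\bar h:\mathcal S\to\mathcal S$ is $4dm$-Lipschitz, and so it has a fixed point by Brouwer's theorem. Since $\varrho$ is $5dm$-Lipschitz and $Z$ is a $1/(5dm^2)$-net of $\mathcal S$, we get $\min_Z\varrho\le1/m$.

In a truthful run, (3) shows that every score in Line 4 is within $1/(2m)$ of $\varrho$. A misreport replaces one table by another with values in $\mathcal S$, which adds at most $2\cdot\frac3{2m}=3/m$. As $\ln|Z|\le4d\ln(4dm)$, Lemma 2 bounds the expected value of $\varrho$ at the selected signal by

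$$2/m+48\tau\le50\tau\quad\text{(truthful run)},\qquad8/m+48\tau\le56\tau\quad\text{(misreport)}.$$

Given the selected signal, the truthful decisions are independent. The mean of $\phi(x)$ is the first component of $\bar h(s^\circ)$, and its total variance is at most $R^2/m$. This proves (10).

After a misreport, replace $x'^i$ by an independent draw from agent $i$'s truthful rule at the selected signal. This changes the aggregate by at most $2R/m\le2R\tau$. The same variance bound then gives (11). ∎

### D. Proof of Lemma 4

(i) Replacing $x^i$ by $\xi$ moves $\phi$ by at most $L_gt/m$. Through the second arguments, this changes $F$ by at most $mL\cdot L_gt/m=Gt$. Hence

$$F(\xi,x^{-i})\le F(x)+f_i(\xi,\phi(x))-f_i(x^i,\phi(x))+Gt.$$

Strong convexity gives $F(\xi,x^{-i})\ge F(x)+\langle\nabla_{x^i}F(x),\xi-x^i\rangle+\frac\mu2t^2$. Combining the two inequalities proves (12).

(ii) Let $(\phi(x),\check y)$ be the average of the realized feedbacks, so that $\check y=\frac1m\sum_k\nabla_2f_k(x^k,\tilde\psi^k)$. Put $\omega=|(\phi(x),\check y)-s^\circ|+1/m$.

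Given $s^\circ$, the feedbacks are independent and their average has mean $\bar h(s^\circ)$. Applying the variance bound to each of the two components and using (10), we get $\mathbb E\omega\le50\tau+2m^{-1/2}+1/m$.

By (6), $\|\phi(x)-\tilde\psi^j\|\le R\omega$ and $\|\check y-\tilde\lambda^j\|\le L\omega$ for every $j$. The first of these gives $\|y(x)-\check y\|\le\bar L_fR\omega$. By (4), the gradient difference in (13) is at most $\bar L_fR\omega+L_g(\bar L_fR+L)\omega=c_0\omega$. ∎

### E. Proof of Theorem 1

(i) Let $t_j=\|x^{*j}-x^j\|\le D$. Strong convexity, (13), and the first inequality of (8) yield

$$F(x)-F^*\le\sum_j\Big[\big((1-\theta)G+c_0\omega\big)t_j-\tfrac\mu2t_j^2\Big]\le m\big[(1-\theta)^2\Lambda_\mu+c_0D\omega\big].$$

Taking expectations proves the claim.

(ii) Define

$$Q(\psi,\lambda)=\frac1m\sum_j\min_{\mathcal X_j}\mathcal L_j(\cdot;\psi,\lambda),\qquad V(\psi)=\max_{\lambda\in\mathcal B_L}Q(\psi,\lambda).$$

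On $\mathcal S$, both $\mathcal L_j(\xi;\cdot)$ and $Q$ are $2L$-Lipschitz in $\psi$ and $2R$-Lipschitz in $\lambda$.

*Step 1: the anchor.* Substituting $x^*$ into the minima shows that $Q(\phi(x^*),\lambda)\le F^*/m$ for all $\lambda$. Since $1/(5dm^2)\le1/(10m)$, it follows that $\min_{Z_1}V\le F^*/m+0.2LR/m$.

We have $|q_j|\le3LR$. By (3) and the Lipschitz bound in $\lambda$, each score in Line 2 is within $(1.5+0.2)LR/m$ of $V-\frac1m\sum_ju_j(0)$. Lemma 2 gives

$$\mathbb EV(\psi_0)\le F^*/m+3.6LR/m+72LR\tau\le F^*/m+76LR\tau.\tag{15}$$

*Step 2: the price.* In Steps 2–4, condition on $(\psi_0,s^\circ)$. Write $\varrho=\varrho(s^\circ)$ and $\bar h(s^\circ)=(\bar\phi,\bar p)$, where $\bar p=\mathbb Ep(\tilde\psi)$. The Lipschitz continuity of $f_j$ gives

$$Q(\psi^\circ,\lambda^\circ)\le Q(\psi_0,\lambda^\circ)+L\|\psi^\circ-\psi_0\|-\lambda^{\circ\top}(\psi^\circ-\psi_0).$$

Since $p(\tilde\psi)^\top(\tilde\psi-\psi_0)=L\|\tilde\psi-\psi_0\|$, (6) implies

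$$\bar p^\top(\psi^\circ-\psi_0)\ge L\|\psi^\circ-\psi_0\|-2LR/m.$$

Also, $\|\lambda^\circ-\bar p\|\le L\varrho$ and $\|\psi^\circ-\psi_0\|\le2R$. Therefore

$$Q(s^\circ)\le V(\psi_0)+2LR/m+2LR\varrho.\tag{16}$$

*Step 3: the local decisions.* Replacing $\tilde s^j$ by $s^\circ$ changes $\mathcal L_j$ by at most $4LR/m$. Doing so on both sides of the second inequality in (7) and averaging over $j$, we get

$$\frac1m\sum_j\mathbb Ef_j(x^j,\psi^\circ)+\lambda^{\circ\top}(\bar\phi-\psi^\circ)\le Q(s^\circ)+H(\eta_0)+8LR/m.$$

Using $\|\bar\phi-\psi^\circ\|\le R\varrho$ twice, together with (16), we obtain

$$\frac1m\sum_j\mathbb Ef_j(x^j,\bar\phi)\le V(\psi_0)+H(\eta_0)+10LR/m+4LR\varrho.\tag{17}$$

*Step 4: fluctuations.* Let $\zeta_k=g_k(x^k)-\mathbb Eg_k(x^k)$ and $\phi^{(j)}=\bar\phi+\frac1m\sum_{k\ne j}\zeta_k$. Then $\phi^{(j)}$ is independent of $x^j$, has mean $\bar\phi$, and has total variance at most $R^2/m$. In addition, $\mathbb E\|\phi(x)-\phi^{(j)}\|\le R/m$. The smoothness of $f_j(x^j,\cdot)$ thus gives

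$$\mathbb Ef_j(x^j,\phi(x))\le\mathbb Ef_j(x^j,\bar\phi)+\frac{LR}m+\frac{\bar L_fR^2}{2m}.$$

Combine this with (17), remove the conditioning, and apply (15) and (10). The coefficient of $LR\tau$ is at most $76+11+200\le300$. ∎

### F. Proof of Lemma 5

A change in agent $i$'s data changes $q_i$ by at most $6LR$. For fixed $\psi_0$, it changes $h_i$ by at most $2$ and leaves the other tables unchanged. Because $A_{ki}\le3/(2m)$, the scores change by at most $9LR/m$ in Line 2 and $3/m$ in Line 4.

By Lemma 2(i), each of the two selections changes probabilities by a factor of at most $e^{\epsilon/2}$. Multiplying these factors and summing over $\psi_0$ proves the first claim.

For $j\ne i$, the output $x^j$ depends only on $s^\circ$, agent $j$'s data, and fresh randomness. The conditional law of $x^{-i}$ given $s^\circ$ is thus the same under both problems, which proves JDP. ∎

### G. Proof of Theorem 3

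Consider an $\eta$-truthful, $\Delta$-accurate algorithm. Fix $D'\in(0,D]$ and a convex function $c$ such that $c(\xi)+G\xi$ is minimized over $[0,D']$ at $0$. Give every agent

$$f(\xi,\psi)=c(\xi)+Le_1^\top\psi,\qquad g(\xi)=L_g(\xi-D'/2)e_1.$$

Then $F(x)=\sum_j[c(x^j)+G(x^j-D'/2)]$ is convex.

Let $\pi$ be a uniformly random ordering of the agents. In problem $\mathcal P_k$, agents $\pi(1),\dots,\pi(k)$ have the constraint set $\{D'\}$ and the others have $[0,D']$. Let $Y_k$ be the output of agent $\pi(k+1)$ on $\mathcal P_k$. Let $a_k$ be the expectation of $Le_1^\top\phi(x)$ on $\mathcal P_k$, so that $|a_k|\le GD'/2$.

By reporting $\{D'\}$, agent $\pi(k+1)$ turns $\mathcal P_k$ into $\mathcal P_{k+1}$ and receives the feasible decision $D'$. Truthfulness, averaged over $\pi$, gives

$$\mathbb Ec(Y_k)-c(D')\le\eta+a_{k+1}-a_k.\tag{18}$$

Given the set $\{\pi(1),\dots,\pi(k)\}$, the problem $\mathcal P_k$ is fixed and $\pi(k+1)$ is uniform among the other $m-k$ agents. Accuracy therefore gives

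$$\mathbb E[c(Y_k)+GY_k-c(0)]\le\frac{m\Delta}{m-k}.\tag{19}$$

Let $J=\lceil\sqrt m\rceil$, and let $Y=Y_k$ with $k$ uniform on $\{0,\dots,J-1\}$. When (18) is averaged over $k$, the terms $a_k$ telescope. Since $k<\sqrt m\le J$, we obtain

$$\begin{aligned}\mathbb Ec(Y)-c(D')&\le\eta':=\eta+GD'm^{-1/2},\\ \mathbb E[c(Y)+GY-c(0)]&\le\Delta':=\Delta/(1-m^{-1/2}).\end{aligned}\tag{20}$$

(i) Take $D'=G/\mu$ and $c(\xi)=\frac\mu2(\xi-D')^2$. The stated conditions ensure Assumption 1, and $F$ is $\mu$-strongly convex. Here $GD'=2\Lambda_\mu$, and (20) reads

$$\tfrac\mu2\mathbb E(D'-Y)^2\le\eta',\qquad\tfrac\mu2\mathbb EY^2\le\Delta'.$$

Minkowski's inequality gives $\sqrt{\eta'}+\sqrt{\Delta'}\ge D'\sqrt{\mu/2}=\sqrt{\Lambda_\mu}$. That is, $\Delta'\ge H_\mu(\eta')$.

(ii) Take $D'=D$ and $c(\xi)=-r\xi/D$, with $0<r\le\min\{\Lambda,L_{f,1}D\}$. Assumption 1 holds. With $p=\mathbb EY/D$, (20) reads $r(1-p)\le\eta'$ and $(\Lambda-r)p\le\Delta'$. Hence $\Delta'\ge[1-\eta'/r]_+(\Lambda-r)$. Taking the supremum over $r$ gives $\Delta'\ge H(\eta')$.

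(iii) For large $m$, take $\epsilon=\tau=\sqrt{d\ln(4dm)/m}\le1$. The remainder term in Theorem 2 is then some $\iota=\mathcal O(\sqrt{\ln m/m})$ with $\iota<\eta$. Choose $\eta_0=\eta-\iota$ for Rule I, or $\theta=\min\{1,\sqrt{(\eta-\iota)/\Lambda_\mu}\}$ for Rule II.

Algorithm 1 is then $\eta$-truthful. By Theorem 1, its error is at most $H(\eta-\iota)$ or $H_\mu(\eta-\iota)$, respectively, plus $\mathcal O(\sqrt{\ln m/m})$. Both curves are finite and convex, and hence Lipschitz near any $\eta>0$. Together with (i) and (ii), this proves (iii). ∎

### H. Proof of Theorem 4

Write $\|x\|_m=\|x\|/\sqrt m$ and $\Phi=\theta\nabla F+(1-\theta)\Gamma$. By (4), the $j$th block of $\Phi$ is $\nabla_1f_j(x^j,\phi(x))+\theta\nabla g_j(x^j)y(x)$. Assumption 1 gives $\|y(x)\|\le L$ and

$$\|\phi(x)-\phi(x')\|\le L_g\|x-x'\|_m,\qquad\|y(x)-y(x')\|\le\bar L_f(1+L_g)\|x-x'\|_m.$$

Hence $\Phi$ is $M$-Lipschitz. It is also $\mu$-strongly monotone. With $\nu=\mu^2/(4M^2)$, the map $x\mapsto\boldsymbol P_{\mathcal X}(x-\alpha\Phi(x))$ is therefore a contraction with factor $\sqrt{1-4\nu}\le1-2\nu$. Its fixed point $x_\theta$ satisfies

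$$\langle\Phi(x_\theta),x-x_\theta\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{21}$$

Put $\phi_\theta=\phi(x_\theta)$.

*Step 1: the fixed point.* Each block of $\nabla F-\Phi$ has norm at most $(1-\theta)G$. With $t_j=\|x^{*j}-x_\theta^j\|$, strong convexity and (21) give

$$F(x_\theta)-F^*\le\sum_j\big[(1-\theta)Gt_j-\tfrac\mu2t_j^2\big]\le m(1-\theta)^2\Lambda_\mu.\tag{22}$$

Next, let $\xi\in\mathcal X_i$ and $t=\|\xi-x_\theta^i\|$. We claim that

$$f_i(x_\theta^i,\phi_\theta)-f_i(\xi,\phi_\theta)\le\theta Gt-\tfrac\mu2t^2\le\theta^2\Lambda_\mu.\tag{23}$$

For $\theta=1$, this follows from (12) and (21). For $\theta<1$, (21) gives $\langle\nabla_1f_i(x_\theta^i,\phi_\theta),\xi-x_\theta^i\rangle\ge-\theta Gt$, and the claim follows from the strong convexity of $f_i(\cdot,\phi_\theta)$.

*Step 2: the iterates.* In a truthful run, set $\chi=0$ and $z_t=x_t$. If agent $i$ misreports, set $\chi=1$ and let $z_t$ be the iterate of that run with its $i$th block replaced by $x_\theta^i$.

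The vectors that agent $i$ supplies in Lines 1 and 2 lie in $\mathcal B_R$ and $\mathcal B_L$, respectively. With $\omega_t=(q^t+2\chi)/m$, (3) gives, for every truthful agent $j$,

$$\|\psi_t^j-\phi(z_t)\|\le R\omega_t,\qquad\|y_t^j-y(z_t)\|\le(L+\bar L_fR)\omega_t.$$

Its update direction is thus within $c_0\omega_t$ of the $j$th block of $\Phi(z_t)$. A misreporting agent's block of $z_{t+1}-x_\theta$ is zero. Hence $E_t=\|z_t-x_\theta\|_m$ satisfies

$$E_{t+1}\le(1-2\nu)E_t+\alpha c_0\omega_t,\qquad E_0\le D.$$

Since $\alpha=4\nu/\mu$, $q=1-\nu$, and $m\ge2$, induction yields

$$E_t\le Cq^t+\chi\frac{4c_0}{\mu m}.\tag{24}$$

*Step 3: conclusion.* The function $F/m$ is $(L_{f,1}+G)$-Lipschitz in $\|\cdot\|_m$, so (22) and (24) give the value of $\Delta$. For $\theta=1$ we have $x_\theta=x^*$, and (24) gives the distance bound.

By (23) and (24), the truthful cost of agent $i$ is at most

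$$u_i(\phi_\theta)+\theta^2\Lambda_\mu+(\sqrt mL_{f,1}+G)Cq^T.$$

After a misreport, the realized aggregate is within $2R/m$ of $\phi(z_T)$. The cost of agent $i$ is then at least

$$u_i(\phi_\theta)-G\Big(Cq^T+\frac{4c_0}{\mu m}\Big)-\frac{2LR}m.$$

The difference of these two bounds is the stated $\eta$. ∎
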